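# Joining Modular Logic Programs with Hidden Choices: A Dichotomy for Separated Hereditary Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The module theorem of answer set programming computes the stable models of a composition by a natural join. It fails when modules share outputs or depend positively on each other. If the modules also make hidden choices, even recognizing the visible part of a stable model becomes NP-complete. We ask for which finite libraries of normal modules this *join problem* remains tractable. For every library, we show that it is NP-complete unless the hidden choices can be ignored or every composition defines a matroid. We then prove a full dichotomy for libraries that are *separated* (a hidden choice does not trade facts against rules) and *hereditary* (choices among rules can be restricted). For these, the join problem is polynomial in three explicit cases, solved by propagation, by matroid union with cycle contraction, and by matroid intersection. It is NP-complete in all other cases. A dichotomy for the existence of stable models follows for the same libraries. Unless NP = RP, our criterion becomes false if either hypothesis is dropped.

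## 1 Introduction

Modular answer set programming (ASP) aims at understanding a program through the interfaces of its parts. Oikarinen and Janhunen (2008) achieve this with their module theorem: the stable models of a composition are the natural join of those of its modules. The theorem requires disjoint outputs and forbids positive cycles between modules.

Moura and Damásio (2014) introduced a relaxed composition that allows common outputs, and showed that no operation on stable models alone can serve as its join. They restored compositionality with extra atoms, and later addressed positive cycles (Moura and Damásio 2015). What made the original theorem useful, however, was that its join is easy to compute. This paper asks when that benefit survives the removal of both restrictions. The answer depends on the choices that modules hide.

**Example 1.** A dealer needs every car in stock to be certified. She pools several sources, which share the output atoms $safe(c)$. Each source makes one private decision.

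- A *tester* picks one car from a short list and certifies it.
- An *expert* picks one car from a short list, and certifies it if any other car on that list is certified.
- A *comparer* picks one of two disjoint pairs of cars, and certifies either car of that pair if the other is certified.
- A *forwarder* picks one of two cars, and certifies it if a fixed third car is certified.

The dealer asks whether the sources can jointly certify all cars without circular reasoning. She may also forbid some of the picks. With testers alone, this is bipartite matching. Our results show that it stays polynomial for testers with experts, and for testers with comparers. It is NP-complete for experts with comparers, and for forwarders alone. ■

We fix a finite library of modules and compose arbitrarily many copies of them. The *join problem* asks whether a given set of visible atoms extends to a stable model. There are three main results.

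**(1) Tractable choice forces matroids.** For every library, the join problem is NP-complete unless the hidden choices can be ignored or all compositions have a matroid exchange property (Theorem 1).

**(2) A dichotomy for the join.** For separated hereditary libraries, the join problem is in P or NP-complete. Which case holds can be decided by inspecting the modules (Theorem 2).

**(3) A dichotomy for consistency.** For every library, the existence of stable models is either NP-complete or polynomially equivalent to the join problem (Theorem 3). For separated hereditary libraries it is therefore in P or NP-complete.

We do not obtain a dichotomy for all libraries. Theorem 4 shows that further easy cases appear when either hypothesis is removed.

Section 2 recalls modules and states the two problems. Section 3 describes what a module contributes to a cyclic composition, and Section 4 gives the classification. Section 5 discusses related work and open questions. All proofs are in the appendix.

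## 2 Modules, Compositions and Libraries

### 2.1 Programs and modules

A program $R$ is a finite set of ground rules
$$a \leftarrow b_1,\dots,b_m,\ not\ c_1,\dots,not\ c_n.$$
We also allow constraints, with head $\bot$, and choice rules, with head $\{a\}$. The reduct $R^M$ contains $a\leftarrow b_1,\dots,b_m$ for each rule other than a constraint that has no $c_j$ in $M$. For a choice rule we also require $a\in M$. The least model of a definite program $D$ is $LM(D)$, and a set of atoms is identified with the corresponding facts.

**Definition 1 (Module; Oikarinen and Janhunen 2008).** A module is a tuple $\mathcal P=\langle R,I,O,H\rangle$. The pairwise disjoint sets $I$, $O$ and $H$ of input, output and hidden atoms contain all atoms of $R$, and no input occurs in a head. The atoms of $I\cup O$ are *visible*. A *stable model* is a set $M\subseteq I\cup O\cup H$ that satisfies the constraints and equals $LM(R^M\cup(M\cap I))$.

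We write $AS_v(\mathcal P)$ for the set of visible parts of stable models.

### 2.2 Composing programs from a library

For modules that do not mention each other's hidden atoms, the relaxed composition of Moura and Damásio (2014) is
$$\mathcal P_1\uplus\mathcal P_2=\langle R_1\cup R_2,\ (I_1\cup I_2)\setminus(O_1\cup O_2),\ O_1\cup O_2,\ H_1\cup H_2\rangle .$$
Their conservative composition makes two sources agree by means of a *filter*. This is the module with inputs $a,b$ and rules $\bot\leftarrow a,not\ b$ and $\bot\leftarrow b,not\ a$.

Data and queries are supplied by *unit modules*. A unit module has a single atom $a$, which is an output, and at most one of the rules $a\leftarrow$, $\{a\}\leftarrow$, $\bot\leftarrow a$ and $\bot\leftarrow not\ a$.

**Definition 2 (Network).** A *library* $\Gamma$ is a finite set of modules. A *copy* of a module is obtained by giving its hidden atoms fresh names and renaming its visible atoms, not necessarily injectively. The image of an output is an output. A *$\Gamma$-network* is a relaxed composition of copies of members of $\Gamma$, of the filter, and of unit modules.

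Networks may have common outputs and arbitrary positive cycles. We assume that they have no inputs, since an input can be replaced by an output with a choice rule. For fixed $\Gamma$ we study two problems, both in NP.

- $\mathrm{Join}(\Gamma)$: given a $\Gamma$-network $\mathcal N$ and a set $Y$, is $Y\in AS_v(\mathcal N)$?
- $\mathrm{Cons}(\Gamma)$: given a $\Gamma$-network $\mathcal N$, is $AS_v(\mathcal N)\neq\emptyset$?

### 2.3 Shortcomings of the natural join

Under the conditions of the module theorem, the join problem is solved by testing $Y$ against each module separately. This fails in Example 1 for two reasons. A source need not justify all its true outputs, because another source may do so. Moreover, justifications that are acceptable one by one may form a cycle. Each module must therefore report which justifications it can offer *together*.

## 3 Positive Cycles in the Presence of Hidden Atoms

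**Definition 3 (Behaviour and Profile).** Let $\mathcal P=\langle R,I,O,H\rangle$ and $Y\subseteq I\cup O$. An *extension* of $Y$ is a set $M$ with visible part $Y$ that satisfies the constraints and equals $LM(R^M\cup Y)$. Its *behaviour* is the definite program
$$\{\,a\leftarrow X \mid X\subseteq Y,\ a\in Y\cap LM(R^M\cup X)\,\}.$$
The *profile* $\Pi(\mathcal P,Y)$ is the set of behaviours of all extensions of $Y$. The *profiles of* $\Gamma$ are the nonempty profiles of its modules.

We display a behaviour by any definite program with the same consequences. Every nonempty set of definite programs over $Y$ is the only nonempty profile of some module: hidden atoms pick one program, and constraints make all of $Y$ true.

**Definition 4 (System).** A *$\Gamma$-system* consists of a set $V$ of atoms and a list of *parts*. A part is a single fact, or a profile of $\Gamma$ with a map from its atoms to $V$. A *selection* picks one behaviour from each part. It *solves* the system if the union of the renamed behaviours derives all of $V$.

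**Lemma 1.** Let $Y$ be a set of visible atoms of a network $\mathcal N$. For each copy of a module $\mathcal P$ in $\mathcal N$, with renaming $h$, take the profile $\Pi(\mathcal P,h^{-1}(Y))$ with the map $h$. Then $Y\in AS_v(\mathcal N)$ iff these profiles are nonempty and form a solvable system on $Y$. Moreover, $\mathrm{Join}(\Gamma)$ and solvability of $\Gamma$-systems reduce to each other in polynomial time.

The class of $\Gamma$-systems is closed under union, adding facts and merging atoms. The last two operations preserve solvability. A set $X\subseteq V$ is a *seed set* if the system becomes solvable when the facts $X$ are added.

Recall that a *matroid* is a nonempty family $\mathcal I$ of sets, closed under subsets, with the following property. Whenever $A,B\in\mathcal I$ and $|A|<|B|$, there is $b\in B\setminus A$ with $A\cup\{b\}\in\mathcal I$. The members of $\mathcal I$ are called independent.

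**Definition 5.** A system is *matroidal* if the complements of its seed sets form a matroid. A library is *matroidal* if all its systems are. A library is *confluent* if each of its systems is solvable whenever the union of *all* behaviours of all its parts derives every atom.

For a confluent library, the join problem is a least model computation. Matroidal libraries are the only other candidates for tractability.

**Theorem 1.** If a library $\Gamma$ is neither confluent nor matroidal, then $\mathrm{Join}(\Gamma)$ is NP-complete.

## 4 Classifying Libraries

### 4.1 Kinds of behaviours

A set $U$ is *unfounded* for a behaviour $\sigma$ if no rule of $\sigma$ has its head in $U$ and its body disjoint from $U$. Unfounded sets are closed under union. The atoms in no unfounded set are the *facts* of $\sigma$. We distinguish three increasingly special kinds of behaviour.

- $\sigma$ is *linear* if its unfounded sets are closed under intersection. In that case, draw an arc to each non-fact $v$ from the other members of the least unfounded set containing $v$. The unfounded sets are the sets of non-facts that no arc enters. So $\sigma$ amounts to facts and rules $v\leftarrow u$.
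- $\sigma$ is *symmetric* if its unfounded sets are closed under difference. They are then the unions of blocks of a partition of the non-facts.
- $\sigma$ is *flat* if its unfounded sets are closed under subsets. It then amounts to a set of facts.

A profile is *flat* if all its behaviours are flat. It is *rigid* if all its behaviours have the same facts.

**Definition 6.** A library is *separated* if each of its profiles is flat or rigid. It is *hereditary* if every nonempty subset of one of its non-flat profiles is again one of its profiles.

Both properties have simple sufficient conditions. A module has only flat profiles if no visible atom occurs in a positive body. It has only rigid profiles if every rule with a visible head has a visible atom in its positive body. Each source in Example 1 has one of these two forms.

A library becomes hereditary if its modules may be specialized by constraints on their hidden atoms. Up to equivalence there are finitely many such specializations. A library whose profiles are all flat or singletons is automatically separated and hereditary.

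### 4.2 Complexity of the join

**Definition 7 (Tractable Profiles).**

A profile is **idle** if, for every linear order of its atoms, it has a single behaviour that derives from its predecessors every atom that any of its behaviours derives from its predecessors.

A profile is **directed** if its behaviours are linear and it satisfies the following conditions, where $\sigma,\tau$ range over its behaviours.

- **(D1)** If $U$ is unfounded for $\sigma$ and $U'$ for $\tau$, then $U\cap U'$ is unfounded for $\sigma$ or $U\cup U'$ is unfounded for $\tau$.
- **(D2)** If $U$ and $K$ are unfounded for $\sigma$, $U'$ is unfounded for $\tau$, and $U\cap(K\cup U')=\emptyset$, then $U$ is unfounded for $\tau$ or $U'\cap K$ is unfounded for $\sigma$.
- **(D3)** Every system having this profile as its only part is matroidal.

A profile is **undirected** if one of the following holds.

- **(U1)** It is flat, and the subsets of the fact sets of its behaviours form a matroid.
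- **(U2)** It is rigid, its behaviours are symmetric, and any two of their partitions are comparable or adjacent. Two partitions are *adjacent* if each has exactly one block more than their finest common coarsening.

All these conditions are decidable. For (D3) it suffices to try the finitely many ways of merging the atoms of the profile.

**Theorem 2 (Join Dichotomy).** Let $\Gamma$ be a separated hereditary library. If its profiles are all idle, or all directed, or all undirected, then $\mathrm{Join}(\Gamma)$ is in P. Otherwise $\mathrm{Join}(\Gamma)$ is NP-complete.

The three algorithms do not use the two hypotheses on $\Gamma$.

**Example 2.** Consider the profiles of Example 1 in which all cars are certified.

The tester's profile is flat, and it is both directed and undirected.

For an expert who picks $v$, a set is unfounded iff it omits $v$ or is the whole list. If $U\cap U'$ in (D1) contains $v$, then $U$ is the whole list. If $U'\cap K$ in (D2) contains $v$, then $U$ is empty. So both conditions hold. An expert derives at most one atom, which gives (D3). The profile is therefore directed.

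The comparer links $a$ with $b$ in behaviour $\sigma$, or $c$ with $d$ in behaviour $\tau$. Its profile is undirected, but $U=\{c\}$, $K=\{a,b\}$ and $U'=\{a\}$ violate (D2).

The forwarder has $\sigma=\{b\leftarrow a\}$ and $\tau=\{c\leftarrow a\}$. Its profile is neither idle nor undirected, and $U=\{c\}$, $K=\{a,b\}$ and $U'=\{b\}$ violate (D2). ■

### 4.3 Complexity of consistency

We regard $AS_v(\mathcal N)$ as a Boolean relation. Call $\Gamma$ *Schaefer* if one of the operations $x\wedge y$, $x\vee y$, $\mathrm{majority}(x,y,z)$ and $x\oplus y\oplus z$, applied coordinatewise, preserves $AS_v(\mathcal N)$ for all $\Gamma$-networks $\mathcal N$.

**Theorem 3.** Let $\Gamma$ be any library. If $\Gamma$ is not Schaefer, then $\mathrm{Cons}(\Gamma)$ is NP-complete. If it is, then $\mathrm{Cons}(\Gamma)$ and $\mathrm{Join}(\Gamma)$ are equivalent under polynomial-time Turing reductions.

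Unit constraints can fix all visible atoms, so $\mathrm{Join}(\Gamma)$ always many-one reduces to $\mathrm{Cons}(\Gamma)$. Theorems 2 and 3 thus give the following.

**Corollary 1 (Consistency Dichotomy).** Let $\Gamma$ be a separated hereditary library. If $\Gamma$ is Schaefer and its profiles are all idle, all directed or all undirected, then $\mathrm{Cons}(\Gamma)$ is in P. Otherwise $\mathrm{Cons}(\Gamma)$ is NP-complete.

### 4.4 The hypotheses revisited

Write $a\leftrightarrow b$ for the two rules $a\leftarrow b$ and $b\leftarrow a$. Let $\Gamma_1$ be a library whose only profile has the three behaviours
$$\{a\leftrightarrow b,\ a'\leftrightarrow b'\},\qquad \{b\leftrightarrow c,\ b'\leftrightarrow c'\},\qquad \{a\leftrightarrow c,\ a'\leftrightarrow c'\}.$$
Let $\Gamma_2$ be a library whose profiles are the nonempty subsets of $\{\{b\leftarrow\},\{c\leftarrow b\}\}$. Then $\Gamma_1$ is separated and $\Gamma_2$ is hereditary.

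**Theorem 4.** Each of $\Gamma_1$ and $\Gamma_2$ has a profile that is not idle, directed or undirected. Nevertheless, $\mathrm{Join}(\Gamma_1)$ is in RP and $\mathrm{Join}(\Gamma_2)$ is in P.

## 5 Conclusions and Future Work

For separated hereditary libraries, we have determined when modules with common outputs and positive cycles can be joined efficiently, assuming P ≠ NP. Apart from idle choices, there are exactly two ways, one directed and one undirected. Combining them can destroy tractability.

The closest classification for ASP is the trichotomy of Truszczyński (2011), which restricts the arities of rules. That paper points out that programs are not conjunctions of their rules, and questions whether a semantic classification in the style of Schaefer (1978) can be informative. Corollary 1 is such a classification. Heredity plays the role of lists in conservative constraint satisfaction (Bulatov 2011). Matroid-like structure as the borderline of hardness also appears in Feder's (2001) study of limited fanout.

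We claim no novelty for Lemma 1. Describing a module by the rules it entails goes back to Gaifman and Shapiro (1989), and profiles are close to the certificates of Eiter, Tompits and Woltran (2005). The directed algorithm adapts the cycle contraction of Edmonds (1967). The problem posed by the experts of Example 1 is rooted hypergraph orientation (Frank, Király and Király 2003). One of our reductions is a variant of that for paths with forbidden pairs (Gabow, Maheshwari and Osterweil 1976), and the algorithm for $\Gamma_1$ uses the random substitution method of Lovász (1979).

A dichotomy for arbitrary libraries remains open. Theorems 1 and 3 reduce it to the join problem for matroidal libraries. Unless NP = RP, it would have to include a deterministic polynomial algorithm for $\Gamma_1$, and we know of none. We also leave open whether the Schaefer property of a library is decidable.

## A Proofs

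We use the following published results.

- *Matroid partition* (Edmonds 1968). Given matroids on $V$ with polynomial independence tests, one can find in polynomial time a partition of $V$ into one independent set of each, if there is one.
- *Matroid intersection* (Edmonds 1979). For two such matroids, one can find a largest common independent set in polynomial time.
- *Schaefer's theorem* (1978). Satisfiability over a finite set of Boolean relations, with constants, is NP-complete unless one of the four operations of Section 4.3 preserves all the relations. In that case a solution, if there is one, can be found in polynomial time. One can find the least solution for $\wedge$ and the greatest for $\vee$.

In a system, $U\subseteq V$ is unfounded for a behaviour of a part if its preimage is. It is unfounded for a selection if it is unfounded for every selected behaviour. A selection derives everything from $X$ iff $X$ meets all its nonempty unfounded sets.

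In a matroidal system all minimal seed sets have the same size. We often refute matroidality this way.

### A.1 Systems

**Proof of Lemma 1.** Let $M$ be a stable model of $\mathcal N$ with visible part $Y$. Pull $M$ back along the renaming of a copy. The result satisfies the module's constraints and is closed under its reduct. Its hidden atoms are derived by that copy alone, so it is an extension of $h^{-1}(Y)$. Select its behaviour.

In the derivation of $M$, each visible atom is obtained within one copy from earlier visible atoms, possibly through hidden ones. This step is a rule of the selected behaviour. Hence the selection derives $Y$.

Conversely, given a solving selection, let $M$ consist of $Y$ and the hidden atoms of corresponding extensions. Then $M$ satisfies the constraints and is closed under the reduct. The reduct simulates every selected rule, so it derives $Y$, and then all hidden atoms of $M$. Thus $M$ is stable.

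Filters and unit modules contribute at most a fact, so this reduces $\mathrm{Join}(\Gamma)$ to solvability. For the reverse reduction, replace each part by a copy of its module, and send the false visible atoms to one new atom outside $V$. Declare all visible atoms to be outputs by empty unit modules, and take $Y=V$. □

**Lemma 2.** Suppose that any two of the systems $G_1,\dots,G_k$ share exactly the atom $a$. Their union is solvable iff $\{a\}$ is a seed set of each and at least one is solvable.

**Proof.** The system that first derives $a$ does so without help. Every other atom is derived inside its own system, with no help other than $a$. The converse is immediate. □

### A.2 Proof of Theorem 1

A *switch* is an unsolvable system with two distinct atoms $p,q$, its *ends*, and two selections. One derives $p$ from nothing and everything from $q$. The other derives $q$ from nothing and everything from $p$.

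**Lemma 3.** A library that is not confluent has a switch among its systems.

**Proof.** Take an unsolvable system in which the union of all behaviours derives everything. Add as facts a maximal set $X$ that is not a seed set. Call the result $G$, and let $W=V\setminus X$. Each single atom of $W$ is a seed set of $G$. Let $v$ be the first atom of $W$ derived by the union of all behaviours. Some selection of $G$ derives $v$ from nothing.

Take two disjoint copies of $G$ and merge their copies of $v$. By Lemma 2 the result is unsolvable. Each atom in either copy of $W$ is a seed set of it.

Now merge the two copies of the other atoms of $W$, one pair at a time. The final system is solvable: one copy derives $v$, and the other derives the rest from $v$. Hence at some stage we have an unsolvable system $F$, with seed sets $\{a\}$ and $\{b\}$, that becomes solvable when $a$ and $b$ are merged.

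Take a solution of the merged system, and suppose without loss of generality that the merged atom is first derived as $a$. In $F$, this selection derives $a$ from nothing and everything from $b$.

Finally, take two copies of $F$ that share only $a$, and let $p,q$ be their copies of $b$. This system is unsolvable by Lemma 2. Let the copy containing $q$ use the selection just found, and let the other derive all its atoms from $a$. This derives $p$ from nothing and everything from $q$. The second selection is symmetric. □

Now let $\Gamma$ be neither confluent nor matroidal.

*A three-atom obstruction.* Take a system in which the family $\mathcal I$ of complements of seed sets is not a matroid. Choose $A,B\in\mathcal I$ that violate the exchange property, with $|A\setminus B|$ least. Then $A\not\subseteq B$. Pick $a\in A\setminus B$ and put $J=A\setminus\{a\}$.

Applying minimality twice gives distinct $b,c\in B\setminus A$ with $J\cup\{b,c\}\in\mathcal I$. Neither $A\cup\{b\}$ nor $A\cup\{c\}$ is in $\mathcal I$. Add all atoms outside $J\cup\{a,b,c\}$ as facts. In the resulting system $N$, the sets $\{a\}$ and $\{b,c\}$ are seed sets, while $\{b\}$ and $\{c\}$ are not.

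*Splitters.* Attach a new switch by one end to each of $a,b,c$, and call the other ends $\hat a,\hat b,\hat c$. Only these three atoms of the resulting *splitter* will be shared with other systems.

By letting the switches supply $b$ and $c$, the splitter can derive $\hat a$ from nothing. By letting a switch supply $a$, it can derive $\hat b$ and $\hat c$ from nothing. In either case it derives all its atoms once $\hat a,\hat b,\hat c$ are derived.

Conversely, fix a derivation of all atoms of a larger system, and credit each atom to the part that first derives it. A switch that shares only its ends cannot be credited with both, since it is unsolvable. So if a splitter were credited with $\hat a$ and $\hat b$, then $a$ and $b$ would be credited to $N$, making $\{c\}$ a seed set of $N$. The same argument applies to $\hat a$ and $\hat c$. Hence a splitter credited with $\hat b$ or $\hat c$ is not credited with $\hat a$.

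*The reduction.* Given a CNF formula, create an atom for each clause. For a literal $\ell$ occurring in the clauses $C_1,\dots,C_k$, create atoms $\ell_1,\dots,\ell_{k+1}$ and make $\ell_{k+1}$ a fact. For each $i\le k$, add a splitter with $(\hat a,\hat b,\hat c)=(\ell_i,C_i,\ell_{i+1})$. For each variable, add a switch whose ends are the first atoms of its two literals.

Suppose the formula has a satisfying assignment. Each variable switch derives the first atom of its true literal. Splitters of true literals derive $\hat b$ and $\hat c$, and those of false literals derive $\hat a$. All shared atoms are then derived, and hence all atoms.

Conversely, in a solution each clause atom is credited to a splitter of some literal $\ell$. Going backwards along the chain of $\ell$, we find that $\ell_1$ is credited to the variable switch. This cannot happen for both literals of a variable. The literals so obtained are therefore consistent, and they satisfy every clause. □

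### A.3 The algorithms of Theorem 2

**Idle profiles.** We show that the library is confluent. Suppose the union of all behaviours derives $V$. Order $V$ by such a derivation, crediting each atom to one part.

Order the atoms of each profile by their images. Among atoms with the same image, put first the one through which that image was derived, if it is credited to this part. Idleness gives one behaviour that derives every atom credited to the part from strictly earlier atoms of $V$. These behaviours solve the system.

**Directed profiles.** Preimages commute with unions and intersections. So linearity, (D1) and (D2) also hold for subsets of $V$.

**Lemma 4 (Contraction).** Let all profiles of a system $G$ be directed. Let $K$ be a minimal nonempty unfounded set of some selection $\sigma$. Then $G$ is solvable iff it is solvable after $K$ is merged into one atom.

**Proof.** Merging preserves solvability. For the converse, call a nonempty set *whole* if it contains $K$ or is disjoint from $K$. A solution of the merged system is a selection with no whole unfounded set. Among these, choose $\tau$ agreeing with $\sigma$ on as many parts as possible. We claim that $\tau$ solves $G$.

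Suppose that $U'\neq\emptyset$ is unfounded for $\tau$. It is not whole, so $\emptyset\ne U'\cap K\ne K$. By minimality of $K$, there is a part $m$ such that
$$U'\cap K\text{ is not unfounded for }\sigma_m.\tag{1}$$
By linearity, $\tau_m\ne\sigma_m$. By the choice of $\tau$, replacing $\tau_m$ with $\sigma_m$ creates a whole unfounded set $U$. This set is unfounded for $\sigma_m$ but not for $\tau_m$. For every other part $i$, the sets $U$, $U'$, $U\cup U'$ and $U\cap U'$ are unfounded for $\tau_i$.

*Case $K\subseteq U$.* The set $U\cup U'$ is whole, so it is not unfounded for $\tau_m$. By (D1), $U\cap U'$ is unfounded for $\sigma_m$. Intersecting it with $K$ contradicts (1).

*Case $K\cap U=\emptyset$.* Since $(U\cup U')\cap K=U'\cap K$, statement (1) shows that $U\cup U'$ is not unfounded for $\sigma_m$. By (D1) with the roles exchanged, $U\cap U'$ is unfounded for $\tau_m$, and hence for $\tau$. It is disjoint from $K$, so it is empty. Now (D2) says that $U$ is unfounded for $\tau_m$ or $U'\cap K$ is unfounded for $\sigma_m$. Both are false. □

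By (D3), each part defines a matroid on $V$. A set is independent in it if some behaviour of the part derives that set from its complement. The algorithm repeats the following steps.

1. Partition $V$ into one independent set per part. Reject if this is impossible.
2. Select behaviours witnessing the independence of these sets. Accept if the selection solves the system.
3. Otherwise merge a minimal nonempty unfounded set $K$ of the selection.

Step 1 is correct because any solution gives such a partition, by crediting each atom to the part that first derives it. Step 3 is correct by Lemma 4. The set $K$ is found as a strongly connected component that contains no fact and that no arc enters. No singleton is unfounded for the selection in step 2, so $|K|\ge2$. There are thus at most $|V|$ merges.

**Undirected profiles.** Give each part its own atoms, and link each of them to its image by $\leftrightarrow$. This does not affect solvability. Let $E$ be the vector space over $\mathbb F_2$ with one basis vector $e_a$ for each atom.

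To a symmetric behaviour assign the span of the vectors $e_a$, for its facts $a$, and $e_a+e_b$, for $a,b$ in a common block. A selection solves the system iff every connected component of its links contains a fact. This holds iff its subspaces span $E$.

We replace each part by a matroid on a list of vectors, so that selecting a behaviour amounts to selecting an independent set. For (U1), take the given matroid on the vectors $e_a$. For a part with one behaviour, take a basis of its subspace, with all subsets independent.

For (U2), discard every partition that is strictly finer than another, and suppose that at least two remain. Their subspaces $L_1,\dots,L_k$ have a common dimension $d$ and pairwise intersections of dimension $d-1$. Put $Z=L_1\cap L_2$ and $J=L_1+L_2$.

*Case 1: some $L_j$ is not contained in $J$.* For any such $j$, the space $L_j\cap J$ has dimension at most $d-1$ and contains both $L_j\cap L_1$ and $L_j\cap L_2$. It therefore equals $Z$. If $L_i\subseteq J$, then $L_i\cap L_j\subseteq Z$, and comparing dimensions gives $Z\subseteq L_i$.

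So every $L_i$ is spanned by $Z$ and one further vector $v_i$. Use the matroid that allows a basis of $Z$ together with at most one $v_i$.

*Case 2: all $L_i$ lie in $J$.* Write $L_i=\ker\varphi_i$ for linear forms $\varphi_i$ on $J$. Let $S$ be the span contributed by the other parts. Then $S+L_i=E$ iff $S+J=E$ and $\varphi_i$ does not vanish on $S\cap J$. We may therefore keep only a maximal linearly independent subfamily $\varphi_1,\dots,\varphi_r$.

Choose $v_1,\dots,v_r\in J$ with $\varphi_i(v_j)=1$ iff $i=j$. Then $L_i$ is spanned by the common kernel and the $v_j$ with $j\ne i$. Use the matroid that allows a basis of the common kernel together with at most $r-1$ of the $v_j$.

The system is solvable iff the direct sum of these matroids has an independent set that is a basis of $E$. Matroid intersection decides this. □

### A.4 The hardness part of Theorem 2

Let $\Gamma$ be separated and hereditary, and suppose that none of the three tractable cases applies. By heredity, any one or two behaviours of a non-flat profile can be used as a part.

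**Case 1: some behaviour is not linear.** Use it as a part. Take unfounded sets $U,U'$ whose intersection is not unfounded. Make the atoms outside $U\cup U'$ facts. Merge the nonempty sets $U\setminus U'$, $U'\setminus U$ and $U\cap U'$ into atoms $a$, $b$ and $c$. Now $\{a,c\}$ and $\{b,c\}$ are unfounded, and $\{c\}$ is not.

If $\{a\}$ is unfounded, making $b$ a fact leaves exactly the rule $c\leftarrow a$. Otherwise, merging $b$ into $c$ leaves exactly the rule $a\leftarrow c$. So rules with one body atom are available.

Adding $a\leftarrow p$, $b\leftarrow q$ and $r\leftarrow c$ to the system on $a,b,c$ simulates the rule $r\leftarrow p,q$. Its auxiliary atoms are derived once $p$ and $q$ are. Hence every definite program can be simulated. The program $\{c\leftarrow a,b;\ a\leftarrow c;\ b\leftarrow c\}$ has the minimal seed sets $\{c\}$ and $\{a,b\}$, so $\Gamma$ is not matroidal.

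Some profile is not idle. Let $a_1<\dots<a_k$ be an order witnessing this, and let $S$ be the set of atoms that some behaviour derives from their predecessors. Add the rule $a_j\leftarrow a_1,\dots,a_{j-1}$ for each $a_j\notin S$. The union of all behaviours now derives everything.

However, each single behaviour fails to derive some $a_j\in S$ from its predecessors. What it does derive from them is closed under the added rules, so the system is unsolvable. Thus $\Gamma$ is not confluent, and Theorem 1 applies.

In the remaining cases all behaviours are linear, and we use the following observation.

**Lemma 5.** If all behaviours of $\Gamma$ are linear and $\Gamma$ is not matroidal, then $\mathrm{Join}(\Gamma)$ is NP-complete.

**Proof.** In any system, the sets unfounded for all behaviours of all parts are closed under intersection. The minimal nonempty ones are therefore disjoint. If $\Gamma$ were confluent, the seed sets would be exactly the sets meeting each of them, and their complements would form a matroid. So $\Gamma$ is not confluent, and Theorem 1 applies. □

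**Case 2: all behaviours are linear, and one is not symmetric.** Let $T$ be the set of non-facts of that behaviour. It has an unfounded set $U$ such that $T\setminus U$ is not unfounded. Merging $U$ into $a$ and $T\setminus U$ into $b$ gives the rule $b\leftarrow a$. So arcs are available.

Some profile is not directed. If it violates (D3), Lemma 5 applies. Otherwise two of its behaviours $\sigma,\tau$ violate (D1) or (D2). Flat profiles satisfy both conditions, so the profile is rigid and $\{\sigma,\tau\}$ can be used as a part.

*Suppose $U,K,U'$ violate (D2).* The sets $U$, $U'\cap K$ and $K\setminus U'$ are nonempty and disjoint. Merge them into $b$, $v$ and $u$ respectively. Add arcs from $v$ to all other atoms except $b$.

Then $\{v\}$ is a seed set, by $\tau$, and $\{u,b\}$ is a seed set, by $\sigma$. The set $\{u\}$ is not a seed set, because $\sigma$ leaves $U$ unfounded and $\tau$ leaves $U'$ unfounded. Nor is $\{b\}$, because $\sigma$ leaves $K$ unfounded and $\tau$ leaves $U'$ unfounded. So there are minimal seed sets of different sizes, and Lemma 5 applies.

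*Suppose $U,U'$ violate (D1).* By rigidity, $U\cup U'$ contains no fact of $\sigma$ or $\tau$. So $\sigma$ has an arc from $U\setminus U'$ to $U\cap U'$, and $\tau$ has an arc from a non-fact outside $U\cup U'$ to $U\setminus U'$. Merge the non-facts outside $U\cup U'$ into $o$, the set $U\setminus U'$ into $x$, and $U\cap U'$ into $y$. We obtain a *gate* with two properties:

- $\tau$ derives $x$ from $o$, but does not derive $y$ from $\{o,x\}$;
- $\sigma$ derives $y$ from $x$, but derives neither $x$ nor $y$ from $o$.

Neither behaviour derives any of $o,x,y$ from nothing.

Given a CNF formula with $n$ variables and $k$ clauses, create atoms $s_0,\dots,s_{n+k}$ and make $s_0$ a fact. Create one gate per literal occurrence, and add the following arcs.

- For each literal of variable $i$, chain its gates. Arcs lead from $s_{i-1}$ to the first $o$, from each $x$ to the next $o$, and from the last $x$ to $s_i$. A literal without occurrences gives an arc from $s_{i-1}$ to $s_i$.
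- For each gate of clause $j$, add arcs from $s_{n+j-1}$ to $x$ and from $y$ to $s_{n+j}$.
- Add arcs from $s_{n+k}$ to all other atoms.

The system is solvable iff some selection derives $s_{n+k}$. A satisfying assignment gives such a selection: use $\tau$ for false literals and $\sigma$ for true ones.

Conversely, consider a derivation up to $s_{n+k}$. A gate of clause $j$ can derive $y$ only if it uses $\sigma$ and has received $x$ from $s_{n+j-1}$. So $s_n,\dots,s_{n+k}$ are derived in this order, and each clause has a gate using $\sigma$. Before $s_n$ is derived, no arc of the second kind is used. Hence each variable has a literal all of whose gates use $\tau$. Making these literals false satisfies the formula.

**Case 3: all behaviours are symmetric.** Some profile is not undirected. If it is flat, it is not matroidal, and Lemma 5 applies. Otherwise it is rigid and has partitions $P,Q$ that are neither comparable nor adjacent. Use these two as a part.

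Let $e_P$ and $e_Q$ be the numbers of blocks of $P$ and $Q$, minus the number of blocks of their finest common coarsening. Without loss of generality $e_P\ge1$ and $e_Q\ge2$. Merging two atoms that lie in one block of $Q$ and in different blocks of $P$ lowers $e_P$ by one and preserves $e_Q$. The same holds with $P$ and $Q$ exchanged. We may thus assume $e_P=1$ and $e_Q=2$. Let $B_1,B_2$ be the two blocks of $P$ that the coarsening unites.

Suppose one of them contains no block of $Q$. Pick one atom from each block of $Q$, avoiding that $B_i$. This is a minimal seed set of size $|Q|$. There is also a seed set of size $|P|=|Q|-1$, so Lemma 5 applies.

Otherwise $B_1\cup B_2$ consists of three blocks of $Q$: one inside $B_1$, one inside $B_2$, and one meeting both. Make all other atoms facts, and merge atoms that share a block in both partitions. We obtain the profile
$$\{a\leftrightarrow b,\ c\leftrightarrow d\}\quad\text{or}\quad\{b\leftrightarrow c\}.$$
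For $i=1,\dots,5$, place a copy of it on $(y_i,x_i,x_{i+1},y_{i+1})$, where $y_1=x_1$ and $y_6=x_6$.

Consider seed sets contained in $\{x_1,\dots,x_6\}$. To derive an inner $y_i$, one of its two parts must use the first behaviour. So the selected links $x_i\leftrightarrow x_{i+1}$ form a matching of the path $x_1,\dots,x_6$, and every matching can be selected. Such a set is therefore a seed set iff the other $x_i$ can be matched into it.

It follows that $\{x_1,x_2,x_5,x_6\}$ is a minimal seed set, while $\{x_1,x_3,x_5\}$ is a smaller seed set. Lemma 5 applies. □

### A.5 Proof of Theorem 3

Suppose $\Gamma$ is not Schaefer. For each of the four operations, choose a network whose relation $AS_v$ it does not preserve. Satisfiability over these four relations, with constants, is NP-complete.

Represent each variable by an atom with a choice rule, and each constant by such an atom with a unit constraint. Represent each constraint by a fresh copy of its network, tied to its arguments by filters. Filters derive nothing, so the resulting network is consistent iff the instance is satisfiable.

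Now suppose that an operation $f$ witnesses that $\Gamma$ is Schaefer. We solve $\mathrm{Cons}(\Gamma)$ with an oracle for $\mathrm{Join}(\Gamma)$; the other reduction was noted in Section 4.3.

Let $\mathcal N$ have the visible atoms $a_1,\dots,a_n$. Let $\mathcal N_i$ be $\mathcal N$ with choice rules added for $a_{i+1},\dots,a_n$, and put $R_i=AS_v(\mathcal N_i)$. By Lemma 1,
$$R_0\supseteq R_1\supseteq\dots\supseteq R_n=AS_v(\mathcal N).$$
Moreover, $Y\in R_0$ iff every copy has a nonempty profile for $Y$. For a single module, this condition defines the relation $AS_v$ of that module with choice rules on all its visible atoms, which $f$ preserves. So in polynomial time we either find that $R_0=\emptyset$ and reject, or find some $Y\in R_0$. We take $Y$ least if $f=\wedge$ and greatest if $f=\vee$.

If the oracle shows that $Y\in R_n$, accept. Otherwise find $i$ with $Y\in R_{i-1}\setminus R_i$. Then $a_i\in Y$. We claim that no $Z\in R_i$ contains $a_i$.

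Suppose one does. Compose several copies of $\mathcal N_i$ that share only $a_i$. By Lemmas 1 and 2, a tuple of interpretations that all contain $a_i$ is the visible part of a stable model iff all its entries are in $R_{i-1}$ and at least one is in $R_i$. Apply $f$ to the following tuples, each of which passes this test:

- $(Z,Y)$ and $(Y,Z)$, if $f$ is $\wedge$ or $\vee$;
- $(Z,Y,Y)$, $(Y,Z,Y)$ and $(Y,Y,Z)$, if $f$ is majority;
- $(Z,Y)$, $(Y,Z)$ and $(Z,Z)$, if $f$ is $x\oplus y\oplus z$.

In each case every entry of the result is $Y$. So $Y\in R_i$, a contradiction.

Thus $a_i$ is false in every stable model of $\mathcal N$. Add $\bot\leftarrow a_i$ and start again. Each restart excludes a new atom, so there are at most $n$ restarts. □

### A.6 Proof of Theorem 4

**The library $\Gamma_1$.** An order beginning with $a,a',b,c'$ shows that the profile is not idle. Take for $\sigma$ its second behaviour and for $\tau$ its first. Then $U=\{b,c\}$ and $U'=\{c\}$ violate (D1). Each partition has four blocks, while the common coarsening of any two has two. So the profile is not undirected.

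Given a system on $n$ atoms, form a matrix in characteristic 2. It has a row $e_v$ for each fact $v$. For each other part $i$ it has the two rows
$$t_i(e_a+e_b)+u_i(e_b+e_c),\qquad t_i(e_{a'}+e_{b'})+u_i(e_{b'}+e_{c'}),$$
where $t_i,u_i$ are indeterminates. Setting $(t_i,u_i)$ to $(1,0)$, $(0,1)$ or $(1,1)$ gives the three behaviours. As in A.3, the system is solvable iff some such substitution has rank $n$.

Every $n\times n$ minor is homogeneous of degree at most 2 in each pair $(t_i,u_i)$. A nonzero binary form of degree at most 2 cannot vanish at three distinct projective points. Substituting one pair at a time, we see that the system is solvable iff some such minor is a nonzero polynomial.

These minors have total degree at most $n$. A nonzero one remains nonzero with probability at least $1/2$ under a random substitution from a field $\mathbb F_{2^k}$ with at least $2n$ elements (Schwartz 1980). Computing the rank after such a substitution is an RP algorithm.

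**The library $\Gamma_2$.** The order $b<c$ shows that the two-behaviour profile is not idle, and it is neither flat nor rigid. With $\sigma=\{c\leftarrow b\}$ and $\tau=\{b\leftarrow\}$, the sets $U=\{b,c\}$ and $U'=\{c\}$ violate (D1).

A system consists of facts, arcs and two-behaviour parts. View each two-behaviour part as a link between its atoms $b$ and $c$ that can be crossed in either direction. Call the link a *starter* if its $c$ is reachable from its $b$ along arcs and other links. Let $Z$ be the set of atoms reachable from the facts and from the atoms $b$ of starters. We show that the system is solvable iff $Z=V$, which can be tested in polynomial time.

Suppose $Z=V$. Search from the facts. When a link first leads to a new atom, select $c\leftarrow b$ if it is crossed from $b$, and $b\leftarrow$ if it is crossed from $c$. If atoms remain, some starter has neither end reached. Select its fact $b$, and continue the search from $b$ without that link. The search reaches its $c$, so the reached set is again closed under reachability. Repeating this solves the system.

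Conversely, suppose that the system is solved and $Z\ne V$. Let $F$ be the set of links outside $Z$ that select their fact. No arc or link leaves $Z$. So every atom outside $Z$ is derived along a path that starts at the $b$ of a member of $F$ and uses no member of $F$.

Map each member of $F$ to a member from whose $b$ its $c$ is derived in this way. This map has a cycle. Fix one link on the cycle and concatenate the corresponding paths, crossing the other links of the cycle from $c$ to $b$. This shows that the fixed link is a starter, although it lies outside $Z$, a contradiction. □
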